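\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{The One--Point Function Determines Tempered Scaling Limits of Random Normal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study local limits of normal random matrix ensembles with eigenvalue distribution
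\[
Z_N^{-1}\prod_{1\le i<j\le N}|z_i-z_j|^2\prod_{i=1}^N d\mu_N(z_i),
\]
where the measures $\mu_N$ on $\C$ are arbitrary. Suppose that, after rescaling, the mean counting measures converge vaguely on $\C$ to a measure $\nu\neq0$ which is tempered: for some $\gamma>0$ and $\kappa<1$, every disc with centre $z$ and radius $(2+|z|)^{-\gamma}$ has mass at most $\kappa$. We prove that the integral kernels then converge, up to gauge factors, and that the limiting point process depends only on $\nu$. Every tempered measure occurs. As a corollary, in any conformal coordinates defined on growing discs, the eigenvalues converge to the Ginibre process if and only if their density converges vaguely to $1/\pi$.
\end{abstract}

\section{Introduction and statement of the main result}

Ginibre \cite{G} found that the eigenvalues of a complex Gaussian matrix form a determinantal point process. Seen at the scale of their mean spacing, they converge in the bulk to the process with kernel
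\begin{equation}
\mathbb{K}(z,w)=\frac1\pi\, e^{z\bar w-|z|^2/2-|w|^2/2}. \label{Gin}
\end{equation}
Normal matrix ensembles \cite{CY,CZ} replace the Gaussian weight by $e^{-NV}$, and lead to the question of what the local limit depends on.

Many limits are now known. For smooth potentials, (\ref{Gin}) appears at bulk points of positive density \cite{AHM,B}. Edges of analytic droplets have their own universal kernels \cite{HW,CW}. Mittag--Leffler kernels appear at singular bulk points \cite{AKS}, and yet other kernels in the almost Hermitian regime \cite{FSK}. Each of these results starts from assumptions on the potential. For $V=|z|^\alpha$, Veneziani, Pereira and Marchetti \cite{VPM} obtained (\ref{Gin}) with error estimates. They observed that their asymptotic kernel becomes exactly (\ref{Gin}) in the conformal coordinate that makes the density constant, a property called \emph{conformal universality} in \cite{VPM1,VPM}. This suggests that the potential acts on the local statistics only through the density.

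The present work proves such a principle, in the bulk, at edges and at singular points alike, with no assumption on the potential. Let $\mu$ be a measure on $\C$, for instance $e^{-NV}d^2z$, and consider the distribution
\begin{equation}
Z_N^{-1}\prod_{1\le i<j\le N}|z_i-z_j|^2\prod_{i=1}^N d\mu(z_i). \label{P}
\end{equation}
We call $(\mu,N)$ an \emph{ensemble}. Let $K(z,w)$ be the reproducing kernel of the space $\PP_N$ of polynomials of degree less than $N$ in $L^2(\mu)$. The mean counting measure, or \emph{intensity}, is $\nu=K(z,z)\mu$, and the $k$--point correlation measure is
\begin{equation}
\det\big(\mathcal K(z_i,z_j)\big)_{i,j=1}^k\prod_{i=1}^k d\nu(z_i),\qquad
\mathcal K(z,w)=\frac{K(z,w)}{\sqrt{K(z,z)K(w,w)}}. \label{Rk}
\end{equation}
A change of variable $z\mapsto az+b$ turns an ensemble into an ensemble. We may therefore suppose that any desired rescaling has already been made.

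Write $D(z,r)$ for the open disc. A Radon measure $\nu\ne0$ on $\C$ is called \emph{tempered} if there are $\gamma>0$ and $\kappa<1$ such that
\begin{equation}
\nu\big(D(z,(2+|z|)^{-\gamma})\big)\le\kappa\qquad\text{for all }z\in\C. \label{temp}
\end{equation}
Vague convergence means convergence against continuous functions of compact support. Our main result is the following.

\begin{theorem}\label{main}
To every tempered measure $\nu$ there corresponds a kernel $K^\nu(z,w)$, entire in $(z,\bar w)$ and positive on the diagonal, with the following property. Let $(\mu_n,N_n)$ be any sequence of ensembles whose intensities $\nu_n$ converge vaguely on $\C$ to $\nu$. Then there are entire functions $g_n$ such that
\begin{equation}
e^{g_n(z)}K_n(z,w)\,e^{\overline{g_n(w)}}\longrightarrow K^\nu(z,w) \label{conv}
\end{equation}
locally uniformly on $\C\times\C$. All correlation measures converge vaguely, and the eigenvalues converge in law to the determinantal process $\mathbb P_\nu$ with kernel $K^\nu$ relative to the measure $\nu/K^\nu(z,z)$.

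Such sequences exist for every tempered $\nu$. Conversely, a sequence of ensembles converges in law to $\mathbb P_\nu$ only if $\nu_n\to\nu$ vaguely.
\end{theorem}

\begin{remark}
The local limits with tempered intensity are thus in bijection with the tempered measures. In particular, $\mathbb P_\nu$ is invariant under every map $z\mapsto az+b$ that preserves $\nu$. Condition (\ref{temp}) holds if $\nu$ has a locally integrable density, with respect to area or to length on a line, which is $O(|z|^C)$ outside a compact set. This covers the bulk, edge, Mittag--Leffler and almost Hermitian limits mentioned above. Atoms, fractal supports and supports with large gaps are also allowed.
\end{remark}

\begin{remark}
When the limiting weight is known, the diagonal of a kernel determines the kernel by polarization, as in \cite{AKM,CW}. Here only a weak limit of the product $K_n(z,z)\mu_n$ is given, and neither factor is known.

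The closest earlier results known to us are of two kinds. On the real line, Lubinsky \cite{L} showed that sine kernel asymptotics follow from asymptotics along the diagonal, under local boundedness and continuity assumptions on the weight; see also \cite{LL,ALS}. Necessary and sufficient conditions for a fixed measure on the line are given in \cite{ELW}. These works rely on real zeros or on de Branges spaces, neither of which is available in the plane.

Secondly, for a finite system the whole density determines the potential. This is the theorem of Hohenberg and Kohn \cite{HK} and its classical version \cite{CCL}; for (\ref{P}) it is the uniqueness of $\nu$--balanced metrics \cite{BLY,D}. In infinite volume, uniqueness of rotation invariant balanced kernels is known for Lebesgue measure \cite{MW} and for Lebesgue measure with an atom at the origin \cite{S}. In Theorem \ref{main} there is no symmetry, and nothing is assumed about the eigenvalues that leave every compact set.
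\end{remark}

\begin{remark}
The convergence $\nu_n\to\nu$ is needed on the whole plane. Let $\sigma$ be the uniform probability measure on $1<|z|<2$. The processes $\mathbb P_\sigma$ and $\mathbb P_{\sigma+\delta_0/2}$ have the same intensity on $\C\setminus\{0\}$. The first has exactly one point. The kernel of the second has rank two (see Step 2 of Section \ref{proofmain}), so it puts two points in the annulus with positive probability.

We do not know whether uniqueness persists without (\ref{temp}). The theorem gives no rate of convergence, and it does not say for which potentials the density converges.
\end{remark}

Theorem \ref{main} yields a necessary and sufficient condition for conformal universality.

\begin{corollary}\label{conf}
Let $V_N$ be measurable potentials such that $(e^{-NV_N}d^2z,N)$ are ensembles, with kernels $K_N$. Let $\varphi_N:D(0,R_N)\to\C$ be univalent, with $R_N\to\infty$, and put
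\[
L_N(z,w)=\varphi_N'(z)K_N(\varphi_N(z),\varphi_N(w))\overline{\varphi_N'(w)}\,
e^{-\frac N2\left(V_N(\varphi_N(z))+V_N(\varphi_N(w))\right)}.
\]
The preimages of the eigenvalues under $\varphi_N$ converge in law to the process with kernel (\ref{Gin}) if and only if $L_N(z,z)\,d^2z\to d^2z/\pi$ vaguely. If $L_N(z,z)\to1/\pi$ locally uniformly, then $c_N(z)L_N(z,w)\overline{c_N(w)}\to\mathbb K(z,w)$ locally uniformly, for some unimodular functions $c_N$.
\end{corollary}

The maps $(z/\sqrt N)^{2/\alpha}$ of \cite{VPM} are of this type once $z$ is replaced by $z+t_N$ with $t_N\to\infty$. A second consequence is bulk universality for a prescribed density with no regularity at all.

\begin{corollary}\label{rough}
Let $\sigma$ be a probability measure on $\C$ without atoms, and let $\rho\,d^2z$ be its absolutely continuous part. For each $N$ there is an ensemble with intensity exactly $N\sigma$. For Lebesgue almost every $r$ with $\rho(r)>0$, the points $\sqrt{\pi N\rho(r)}\,(z_i-r)$ converge in law to the process with kernel (\ref{Gin}).
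\end{corollary}

The idea of the proof is to intersect two limiting Hilbert spaces that have the same intensity $\nu$. The intersection has intensity $\nu-m$ with $m\ge0$, and $m$ vanishes only if the two kernels are proportional. Counting zeros shows that $m$ has finite mass. We then express this mass as a flux through large annuli and show that the flux tends to zero.

Sections \ref{ens} and \ref{est} contain the preliminary material, and Theorem \ref{main} is proved in Section \ref{proofmain}. Appendix \ref{exist} constructs ensembles with prescribed intensity. Appendix \ref{cors} proves the corollaries.

\section{Ensembles of random normal matrices and their Hilbert spaces}\label{ens}

In (\ref{P}) it is understood that $\int(1+|z|)^{2N-2}d\mu<\infty$ and that $\supp\mu$ has at least $N$ points. We write $D_R=D(0,R)$ and $\Omega_R=\{R<|z|<2R\}$. The area average over a set $X$ is $\av_X$, and $M_R=\av_{D_R}$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and inner products are linear in the first entry. ``Almost every $a$'' refers to area. Constants $C$ may change from line to line, but never depend on $R\geq2$.

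\begin{definition}\label{adm}
Let $\HH\ne\{0\}$ be a reproducing kernel Hilbert space of entire functions and $\mu$ a Radon measure on $\C$. The pair $(\HH,\mu)$ is admissible if
\begin{itemize}
\item[(i)] $\|f\|_\mu\le\|f\|$ for all $f\in\HH$;
\item[(ii)] whenever $f\in\HH$ and $f(a)=0$, the function $q=f/(z-a)$ lies in $\HH$ and $\|q\|=\|q\|_\mu$.
\end{itemize}
The functions $q$ in (ii) are called quotients.
\end{definition}

Every ensemble gives an admissible pair $(\PP_N,\mu)$. The inequality in (i) allows for mass that escapes to infinity in a limit. By (ii), the functions of $\HH$ have no common zero. If $K$ is the reproducing kernel, we set
\[
K(z)=K(z,z)>0,\quad \psi=\log K(z),\quad \nu=K(z)\mu,\quad K^a=K(\cdot,a),\quad k^a=K^a/\sqrt{K(a)}.
\]
Let $\iota:\HH\to L^2(\mu)$ be the natural map and $\Lambda=1-\iota^*\iota\ge0$. Quotients lie in $\ker\Lambda$, that is,
\begin{equation}
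\int q\,\bar g\,d\mu=\langle q,g\rangle\qquad\text{for every quotient $q$ and every }g\in\HH. \label{quot}
\end{equation}
The measure $B_a=|k^a|^2\mu$ has mass at most $1$, and $B_a\le\nu$. Define
\[
E(a)=\int\frac{dB_a(z)}{z-a},\qquad J(a)=1+\int_{D(a,1)}\frac{d\nu(z)}{|z-a|},\qquad A=\partial\psi-E.
\]
Then $|E|\le J\in L^1_{\rm loc}$. For $g$ entire, the \emph{gauge transformation} $f\mapsto e^gf$, $\mu\mapsto|e^g|^{-2}\mu$ preserves admissibility, $\nu$ and $E$. It replaces $A$ by $A+g'$.

The second identity below is a form of Ward's equation \cite{AKM}.

\begin{lemma}\label{ward}
If $J(a)<\infty$, then
\begin{equation}
\int\frac{f\,\overline{K^a}}{z-a}\,d\mu=f'(a)-A(a)f(a)\qquad\text{for all }f\in\HH. \label{A}
\end{equation}
Moreover, $\bar\partial A=\pi\nu$ as distributions.
\end{lemma}

\begin{proof}
The integral converges absolutely, since $|f|\le\|f\|\sqrt{K(z)}$. If $f(a)=0$, then (\ref{A}) is (\ref{quot}). If $f=K^a$, it is the definition of $A$, because $(K^a)'(a)=K(a)\partial\psi(a)$. The general case follows by linearity. As $\overline{K^a(z)}=K(a,z)$ is holomorphic in $a$, the $\bar\partial$--derivative of the left side of (\ref{A}) is $-\pi f\nu$. Near any point we may choose $f$ without zeros, and we obtain $\bar\partial A=\pi\nu$.
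\end{proof}

\begin{proposition}\label{logb}
For every ensemble there is a real $v\in L^1_{\rm loc}$ with $\partial v=E$, $M_1v=0$ and
\begin{equation}
v(a)-v(b)\le2\log\big(1+|a-b|J(a)\big)\qquad\text{whenever }J(a),J(b)<\infty. \label{vv}
\end{equation}
Consequently, for every disc $D\subset D_R$ of radius $r$,
\begin{equation}
|\av_Dv|\le2\log\Big(3R+\frac{4R\,\nu(\overline{D_{2R}})}{\min(r,1)}\Big). \label{vav}
\end{equation}
\end{proposition}

\begin{proof}
Define $X$ on $\PP_N$ by $\langle Xf,g\rangle=\int f\bar g\,(z-a)^{-1}d\mu$. Its trace is $\int(z-a)^{-1}d\nu$. Since $X(z-a)^j=(z-a)^{j-1}$ for $j\ge1$, the trace also equals $(X1)(a)$, which is $-A(a)$ by (\ref{A}). Thus $A=\partial U$, where
\[
U(a)=\int\log\frac{|a-z|^2}{1+|z|^2}\,d\nu(z).
\]
Let $v=\psi-U+\text{const}$, so that $\partial v=E$.

By Andr\'eief's identity, $K(b)$ is a constant multiple of
\[
\int\prod_{i<N}|b-z_i|^2\prod_{i<j<N}|z_i-z_j|^2\prod_{i<N}d\mu(z_i).
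\]
Hence $K(b)/K(a)$ is the expectation of $\prod_i|b-z_i|^2/|a-z_i|^2$ in the ensemble $(|z-a|^2\mu,N-1)$, whose intensity is $\nu-B_a$. Jensen's inequality gives
\[
\psi(b)-\psi(a)\ge U(b)-U(a)-\int\log\frac{|b-z|^2}{|a-z|^2}\,dB_a(z).
\]
Use $|b-z|\le|a-z|+|a-b|$ and apply Jensen's inequality to the probability measure $B_a$. This proves (\ref{vv}).

Finally, average (\ref{vv}) over $(a,b)\in D\times D_1$ and over $(a,b)\in D_1\times D$. Since $\av_DJ\le1+2\nu(D_{R+1})/r$, the concavity of the logarithm gives (\ref{vav}).
\end{proof}

\section{Limiting integral kernels and various estimates}\label{est}

From now on $\nu$ is tempered. Covering $D_R$ by small discs shows that $\nu(D_R)\le R^C$. The first lemma holds for every admissible pair.

\begin{lemma}\label{div}
If the intensity of an admissible pair gives mass at most $\kappa<1$ to $D(a,r)$, then
\[
\Big\|\frac f{z-a}\Big\|^2\le\frac{\|f\|^2}{(1-\kappa)r^2}\quad\text{when }f(a)=0,\qquad\text{and}\qquad
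0\le\partial\bar\partial\psi(a)\le\frac1{(1-\kappa)r^2}.
\]
\end{lemma}

\begin{proof}
For $q=f/(z-a)$, split $\int|q|^2d\mu$ along the boundary of $D(a,r)$. This gives $\|q\|^2\le\kappa\|q\|^2+r^{-2}\|f\|^2$. Next, $K(a)\,\partial\bar\partial\psi(a)$ is the squared norm of the functional $f\mapsto f'(a)=q(a)$ on $\{f:f(a)=0\}$, and $|q(a)|^2\le K(a)\|q\|^2$.
\end{proof}

\begin{proposition}\label{compact}
Suppose that the intensities of a sequence of ensembles converge vaguely to $\nu$. Along a subsequence, and after gauge transformations, their kernels converge locally uniformly to the kernel of an admissible pair with intensity $\nu$. For this pair there is a real $v\in L^1_{\rm loc}$ that satisfies $\partial v=E$ and (\ref{vav}).
\end{proposition}

We call these pairs, and their gauge transforms, \emph{limit spaces} for $\nu$.

\medskip
\begin{proof}
For each compact set there is $r>0$ such that $\nu_n(D(a,r))\le(1+\kappa)/2$ for all $a$ in the set and all large $n$. By Lemma \ref{div}, the functions $\Delta\psi_n$ are locally uniformly bounded. Along a subsequence they have a local weak$^*$ limit, which we write as $\Delta\psi$ with $\psi$ continuous on $\C$. On $D_{R+1}$, the logarithmic potential of $1_{D_{R+1}}\Delta(\psi_n-\psi)$ tends to zero uniformly. So $\psi_n-\psi$ is harmonic there up to $o(1)$.

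A diagonal argument now gives polynomials $g_n$ with $\psi_n+2\re g_n\to\psi$ locally uniformly. Make these gauge transformations. By Montel's theorem we may assume that $K_n\to K$ locally uniformly, with $K(z)=e^{\psi}$. Then $\mu_n\to\mu:=\nu/K(z)$ vaguely.

Let $\HH$ be the Hilbert space with kernel $K$. Each $f\in\HH$ is a locally uniform limit of functions $f_n\in\HH_n$ with $\|f_n\|\to\|f\|$. This is clear for finite combinations of the $K^a$, and follows in general by density. Hence (i) holds.

If $f(a)=0$, we can arrange $f_n(a)=0$ by subtracting a multiple of $K_n^a$. Then $q_n=f_n/(z-a)$ tends to $q=f/(z-a)$ locally uniformly. The region $|z-a|>R$ contributes at most $C/R^2$ to $\int|q_n|^2d\mu_n$, so $\|q_n\|\to\|q\|_\mu$. Testing against finite combinations of kernels shows that $q\in\HH$ and $\|q\|\le\|q\|_\mu$. Together with (i), this gives (ii).

For a test function $\phi$,
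\[
\int\phi E_n\,d^2a=\int\Big(\int\frac{\phi(a)|\mathcal K_n(z,a)|^2}{z-a}\,d^2a\Big)d\nu_n(z).
\]
The inner integral converges locally uniformly to a continuous function of $z$. The region $|z|>R$ contributes $O(1/R)$, uniformly in $n$ and in the limit, because $B_a(\C)\le1$. Therefore $E_n\to E$ as distributions. By (\ref{vv}), $-C\le v_n\le2\log(1+CJ_n)$ on each compact set, so the $v_n$ are bounded in $L^2_{\rm loc}$. Any weak limit $v$ has the stated properties.
\end{proof}

We shall use Jensen's formula in the following form. Let $\ell_R(w)=(M_R-M_1)\log|\cdot-w|^2$. Then $0\le\ell_R\le2\log R$, the function $\ell_R$ vanishes outside $D_R$, and $\ell_R/\log R\to2$ pointwise. If $u\in L^1_{\rm loc}$ and $\partial\bar\partial u=\pi\tau$ is a measure, then
\begin{equation}
M_Ru-M_1u=\tau(\ell_R):=\int\ell_R\,d\tau. \label{jensen}
\end{equation}
By Fatou's lemma, $\tau(\ell_R)/\log R\to\infty$ if $\tau\ge0$ has infinite mass. In a limit space $\partial\bar\partial(\psi-v)=\bar\partial A=\pi\nu$. Hence (\ref{vav}) gives
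\begin{equation}
M_R\psi=\nu(\ell_R)+O(\log R). \label{Mpsi}
\end{equation}

\begin{lemma}\label{large}
For every $R\ge2$, a limit space contains a unit vector $f$ with
\[
M_R\log|f|^2\ge\nu(\ell_R)-C\log R.
\]
\end{lemma}

\begin{proof}
The map $a\mapsto\C k^a$ pulls the Fubini--Study metric back to $\partial\bar\partial\psi\,|da|^2$. By Lemma \ref{div}, $\partial\bar\partial\psi\le R^C$ on $D_R$. So there is a set of at most $R^C$ points $b$ such that every $a\in D_R$ satisfies $|\langle k^a,k^b\rangle|^2\ge1/2$ for one of them.

Let $\Pi$ be the projection onto the span of these $k^b$, and let $d\le R^C$ be its rank. If $f$ is uniformly distributed on the unit sphere of the span, then for $a\in D_R$
\[
\mathbb E\log|f(a)|^2=\log\|\Pi K^a\|^2-\sum_{j<d}\frac1j\ge\psi(a)-C\log R.
\]
Average over $a$ and use (\ref{Mpsi}).
\end{proof}

The next three lemmas concern an admissible pair with intensity $\nu$. For $e\in L^2(\mu)$ put
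\[
T_e(a)=\sup_{\|f\|\le1}\int\frac{|z|}{|z-a|}\,|fe|\,d\mu(z).
\]
This quantity will enter through the identity
\begin{equation}
\frac a{z-a}=\frac z{z-a}-1. \label{id}
\end{equation}

\begin{lemma}\label{T}
As $R\to\infty$,
\begin{equation}
\av_{\Omega_R}T_e\le C\Big(\log R\int_{R/2\le|z|\le4R}|e|^2d\mu\Big)^{1/2}+o(1). \label{Test}
\end{equation}
Given finitely many functions $e$, possibly belonging to different pairs, there is a sequence $R\to\infty$ along which all the averages $\av_{\Omega_R}T_e$ tend to zero.
\end{lemma}

\begin{proof}
Let $a\in\Omega_R$ and $\delta=(1+\nu(\overline{D_{4R}}))^{-1/2}\ge R^{-C}$. We split the integral into three parts.

If $|z|<R/2$ or $|z|>4R$, then $|z|/|z-a|\le2\min(1,|z|/R)$. By the Cauchy--Schwarz inequality, this part is at most $2\|\min(1,|z|/R)e\|_\mu$, which is $o(1)$.

The part where $R/2\le|z|\le4R$ and $|z-a|\ge\delta$ is at most $4R\,(\int|z-a|^{-2}|e|^2d\mu)^{1/2}$, with the integral taken over that region. Its mean square over $\Omega_R$ is at most $C\log(6R/\delta)\int_{R/2\le|z|\le4R}|e|^2d\mu$.

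In the remaining part we have $|z-a|<\delta$, and we use $|f|\le\sqrt{K(z)}$. Its average is at most
\[
\frac{C\delta}R\int_{|z|\le4R}\sqrt{K(z)}\,|e|\,d\mu\le\frac CR\|e\|_\mu .
\]
This proves (\ref{Test}).

Let $x_j$ be the sum, over the given functions, of the integrals in (\ref{Test}) with $R=2^j$. Then $\sum x_j<\infty$, and therefore $\liminf jx_j=0$.
\end{proof}

Let $\chi_R$ equal $1$ on $\overline{D_R}$, $(4R^2-|a|^2)/3R^2$ on $\Omega_R$, and $0$ elsewhere. If $F\in L^1_{\rm loc}$ and $\bar\partial F=-\pi\tau$ is a measure, integration by parts gives
\begin{equation}
\int\chi_R\,d\tau=-\av_{\Omega_R}\big(aF(a)\big). \label{stokes}
\end{equation}
The function $\Phi$ in the next proof is a device familiar from de Branges' ordering theorem \cite{dB}.

\begin{lemma}\label{member}
Let $l\ge1$ satisfy $\int(1+|z|)^{-2l}d\nu<\infty$. If $f$ is entire and $|f|^2\le CK(z)(1+|z|)^{-2l}$, then $f\in\HH$ and $\Lambda f=0$.
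\end{lemma}

\begin{proof}
Clearly $f\in L^2(\mu)$. Fix $b\in\C$. By (\ref{quot}), the measure $\tau=\overline{K^b}\mu-\delta_b$ annihilates all quotients. For $a\ne b$ with $J(a)<\infty$, there is therefore a number $\Phi(a)$ such that
\[
\int\frac{g\,d\tau}{z-a}=\Phi(a)g(a)\qquad\text{for all }g\in\HH.
\]
Choosing $g$ locally without zeros shows that $\Phi\in L^1_{\rm loc}$ and $\bar\partial\Phi=-\pi\tau$. Choosing $g=k^a$ and using (\ref{id}) shows that $|a\Phi(a)|\sqrt{K(a)}\le T_{K^b}(a)+C$ for large $|a|$.

Apply (\ref{stokes}) to $f\Phi$. By (\ref{Test}), $\int\chi_Rf\,d\tau=O(\sqrt{\log R}/R)$. Hence $f(b)=\int f\,\overline{K^b}d\mu=(\iota^*f)(b)$ for every $b$. Both assertions follow.
\end{proof}

Our last estimate describes the mass that has escaped to infinity.

\begin{lemma}\label{leak}
Suppose that $\iota$ is injective. Then $\Lambda$ has rank at most one, and there are $t\ge0$ and $e\in L^2(\mu)$ such that $\|\Lambda k^a-tk^a\|\le T_e(a)$ for almost every $a$.
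\end{lemma}

\begin{proof}
Let $g\perp\ker\Lambda$ and $\tilde g=\iota^*\iota g$, and let $a$ not be an atom of $\mu$. The function $f=\tilde g-\langle\tilde g,k^a\rangle k^a$ vanishes at $a$. So $\int f\bar g\,(z-a)^{-1}d\mu=0$ by (\ref{quot}). Using (\ref{id}),
\[
\|f\|^2=\langle f,\tilde g\rangle=\int f\bar g\,d\mu=\int\frac z{z-a}f\bar g\,d\mu\le\|f\|\,T_g(a).
\]
Thus $\operatorname{dist}(\tilde g,\C k^a)\le T_g(a)$. By Lemma \ref{T}, any two such vectors $\tilde g$ lie arbitrarily close to a common line. They are therefore proportional. As $\iota^*\iota$ is injective, $\dim(\ker\Lambda)^\perp\le1$.

If $\Lambda=0$, take $t=0$ and $e=0$. Otherwise $\Lambda=t\langle\cdot,g\rangle g$ with $\|g\|=1$ and $0<t<1$. Then $\tilde g=(1-t)g$, and
\[
\|\Lambda k^a-tk^a\|=t\operatorname{dist}(g,\C k^a)\le\frac t{1-t}\,T_g(a).
\]
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofmain}

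Let $(\HH_1,\mu_1)$ and $(\HH_2,\mu_2)$ be limit spaces for the same tempered $\nu$. We shall show that they differ by a gauge transformation. By Lemma \ref{ward} and Weyl's lemma, $A_1-A_2$ agrees almost everywhere with an entire function. After a gauge transformation we may assume that
\begin{equation}
A_1=A_2=:A. \label{gauge}
\end{equation}
Part \textbf{I} shows that $\HH_1\cap\HH_2$ carries all of $\nu$ except for a finite measure $m$. Part \textbf{II} shows that $m=0$ and completes the proof.

\medskip\noindent\textbf{I. The intersection of the two spaces.}

\smallskip\noindent\emph{Step 1: comparison on the diagonal.} By (\ref{gauge}), the real function $\psi_1-\psi_2-(v_1-v_2)$ is annihilated by $\partial$, so it is constant almost everywhere. Let $r=(3+|z|)^{-\gamma}$. By Lemma \ref{div}, $0\le\Delta\psi_j\le C/r^2$ on $D(z,r)$. Hence $|\psi_j(z)-\av_{D(z,r)}\psi_j|\le C$, and (\ref{vav}) gives
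\begin{equation}
|\psi_1(z)-\psi_2(z)|\le C\log(2+|z|). \label{compare}
\end{equation}

\smallskip\noindent\emph{Step 2: the case of finite mass.} Suppose that $\nu(\C)<\infty$. Then $\dim\ker\Lambda_j\le\operatorname{tr}\iota_j^*\iota_j=\nu(\C)$. Division by $z$ maps $\{f:f(0)=0\}$ injectively into $\ker\Lambda_j$. Hence $d_j=\dim\HH_j\le\nu(\C)+1$.

Some nonzero $f\in\HH_j$ vanishes at $0$ to order at least $d_j-1$. Repeated division shows that $\HH_j=z^{1-d_j}f\,\PP_{d_j}$. There are no common zeros, so $\HH_j=e^{h_j}\PP_{d_j}$ with $h_j$ entire. By (\ref{compare}), $\re(h_1-h_2)$ grows at most logarithmically, so $h_1-h_2$ is constant. Thus
\begin{equation}
\HH_j=e^h\PP_{d_j},\qquad1\le d_j\le\nu(\C)+1, \label{finite}
\end{equation}
with the same $h$ for $j=1,2$.

\smallskip\noindent\emph{Step 3: a function $f\in\HH_1+\HH_2$ that vanishes on $\supp\nu$ is zero.} Suppose that $f\neq0$, and let $n_f$ be the counting measure of its zeros. By (\ref{temp}), $\nu\le\kappa n_f$. By (\ref{jensen}), (\ref{compare}) and (\ref{Mpsi}),
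\[
\kappa^{-1}\nu(\ell_R)\le n_f(\ell_R)\le M_R\psi_1+C\log R\le\nu(\ell_R)+C\log R.
\]
So $\nu(\C)<\infty$. Now (\ref{finite}) gives $n_f(\C)\le\nu(\C)\le\kappa n_f(\C)$. This forces $\nu=0$, a contradiction.

In particular, $\iota_1$ and $\iota_2$ are injective, so Lemma \ref{leak} applies to both spaces.

\smallskip\noindent\emph{Step 4: the defect is finite.} Let
\[
\HH_*=\HH_1\cap\HH_2,\qquad\|f\|_*^2=\|f\|_1^2+\|f\|_2^2,\qquad\mu_*=\mu_1+\mu_2.
\]
This pair is admissible as soon as $\HH_*\ne\{0\}$. Define $H(z)$ by $1/H=1/K_1(z)+1/K_2(z)$, so that $\nu=H\mu_*$. Every $f\in\HH_*$ satisfies $|f|^2/H\le\|f\|_*^2$. Hence $K_*(z)\le H(z)$, and
\begin{equation}
m:=\nu-\nu_*=\big(H-K_*(z)\big)\mu_*\ge0. \label{m}
\end{equation}
We claim that $\HH_*\ne\{0\}$ and $m(\C)<\infty$. If $\nu$ is finite, this follows from (\ref{finite}). Assume that $\nu(\C)=\infty$.

By (\ref{compare}), we can fix an integer $l$ such that the bound $|f|^2\le CK_1(z)(1+|z|)^{-2l}$ implies the hypothesis of Lemma \ref{member} in both spaces. Let $R$ be large and take $f\in\HH_1$ from Lemma \ref{large}. It has at least $l$ zeros in $D_R$, counted with multiplicity. Otherwise (\ref{jensen}) would give $M_R\log|f|^2\le M_1\psi_1+2l\log R$, whereas $\nu(\ell_R)/\log R\to\infty$.

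Divide out $l$ of these zeros and call the result $\tilde f$. By Lemma \ref{div}, $\|\tilde f\|_1\le R^C$. Using this for $|z|\le2R$, and $|f|^2\le K_1(z)$ for $|z|>2R$, we obtain
\[
|\tilde f(z)|^2\le R^CK_1(z)(1+|z|)^{-2l}.
\]
By Lemma \ref{member}, $\tilde f\in\HH_*$, and
\begin{equation}
\|\tilde f\|_*=\|\tilde f\|_{\mu_*}\le R^C,\qquad M_R\log|\tilde f|^2\ge\nu(\ell_R)-C\log R. \label{ft}
\end{equation}

Let $G$ be obtained from $\tilde f$ by dividing out all its zeros in $D_R$, say $d$ of them. The space $G\PP_{d+1}$ is spanned by $\tilde f$ and its successive quotients, so it lies in $\ker\Lambda_*$. Hence $(|G|^2\mu_*,d+1)$ is an ensemble. Its kernel $\hat K$ and intensity $\hat\nu$ satisfy
\[
|\tilde f(z)|^2/\|\tilde f\|_*^2\le|G(z)|^2\hat K(z)\le K_*(z)\le K_1(z),\qquad\hat\nu\le\nu_*\le\nu.
\]
Apply Proposition \ref{logb} and (\ref{jensen}) to this ensemble. Since $G$ has no zeros in $D_R$,
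\[
M_R\log(|G|^2\hat K)=M_1\log(|G|^2\hat K)+\hat\nu(\ell_R)+M_R\hat v\le\nu_*(\ell_R)+C\log R.
\]
Together with (\ref{ft}), this gives $m(\ell_R)\le C\log R$ for all large $R$. Hence $m(\C)<\infty$.

\medskip\noindent\textbf{II. The flux at infinity.}

\smallskip\noindent\emph{Step 5: two Hilbert--Schmidt operators.} Put $p_j=H/K_j(z)$. Then $p_1+p_2=1$ and $\mu_j=p_j\mu_*$. Let $\mu_0=p_1p_2\mu_*$. For $\mathbf g=(g_1,g_2)\in\HH_1\oplus\HH_2$ define
\[
Q\mathbf g=p_1g_1+p_2g_2\in L^2(\mu_*),\qquad S\mathbf g=g_1-g_2\in L^2(\mu_0).
\]
The pointwise identity $p_1|g_1|^2+p_2|g_2|^2=|Q\mathbf g|^2+p_1p_2|S\mathbf g|^2$ gives
\begin{equation}
Q^*Q+S^*S=1-\Lambda_1\oplus\Lambda_2. \label{QS}
\end{equation}
By Step 3, $\ker S=\{(f,f):f\in\HH_*\}$. Let $\mathcal N$ be its orthogonal complement.

The functional $\mathbf g\mapsto Q\mathbf g(a)$ is represented by $(p_1(a)K_1^a,p_2(a)K_2^a)$. This vector has squared norm $H(a)$, and its projection onto $\ker S$ is $(K_*^a,K_*^a)$. Its projection $\mathbf u^a=(u_1^a,u_2^a)$ onto $\mathcal N$ therefore satisfies
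\begin{equation}
u_j^a=p_j(a)K_j^a-K_*^a,\qquad\|\mathbf u^a\|^2=u_j^a(a)=H(a)-K_*(a)\le K_j(a). \label{u}
\end{equation}
It follows that the squared Hilbert--Schmidt norm of $Q|_{\mathcal N}$ is $\int\|\mathbf u^a\|^2d\mu_*(a)=m(\C)<\infty$.

By (\ref{QS}) and Lemma \ref{leak}, the operator $S^*S$ on $\mathcal N$ differs from the identity by a trace class operator. It is injective, and hence invertible. For $\mathbf g\in\mathcal N$ let $s=S(S^*S)^{-1}\mathbf g$, so that $S^*s=\mathbf g$. Define
\[
W_1\mathbf g=g_1-p_2s,\qquad W_2\mathbf g=g_2+p_1s.
\]
Since $p_2\mu_1=p_1\mu_2=\mu_0$, we have
\begin{equation}
(W_1\mathbf g)\mu_1+(W_2\mathbf g)\mu_2=g_1\mu_1+g_2\mu_2. \label{W1}
\end{equation}
Testing $S^*s=\mathbf g$ against $(f,0)$ and $(0,f)$ gives
\begin{equation}
\int f\,\overline{W_j\mathbf g}\,d\mu_j=-\langle\Lambda_jf,g_j\rangle_j\qquad\text{for all }f\in\HH_j. \label{W2}
\end{equation}

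Write $s'=S\big((S^*S)^{-1}-1\big)\mathbf g$. Then $W_1\mathbf g=Q\mathbf g-p_2s'$ and $W_2\mathbf g=Q\mathbf g+p_1s'$. So each $W_j:\mathcal N\to L^2(\mu_j)$ is Hilbert--Schmidt. For an orthonormal basis $(\mathbf g_i)$ of $\mathcal N$, let $w_j=(\sum_i|W_j\mathbf g_i|^2)^{1/2}\in L^2(\mu_j)$. By (\ref{u}), for each $a$,
\begin{equation}
|W_j\mathbf u^a|\le\sqrt{K_j(a)}\;w_j\qquad\mu_j\text{--almost everywhere}. \label{W3}
\end{equation}

\smallskip\noindent\emph{Step 6: the defect vanishes.} Let $F=A_*-A$. By Lemma \ref{ward}, $\bar\partial F=-\pi m$. Let $t_j$ and $e_j$ be given by Lemma \ref{leak}, and let $T^j$ denote the function $T$ of the space $\HH_j$. Consider a point $a\neq0$ at which $J$ and the $T^j_{w_j}$ are finite and the bounds of Lemma \ref{leak} hold. Almost every $a$ of large modulus is of this kind, and the integrals below converge absolutely there.

Choose $f\in\HH_*$ with $f(a)=1$. Apply (\ref{A}) in each of the three spaces, and then use (\ref{gauge}) and (\ref{W1}). This gives
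\[
F(a)=\sum_{j=1}^2\int\frac f{z-a}\,\overline{u_j^a}\,d\mu_j
=\sum_{j=1}^2\int\frac f{z-a}\,\overline{W_j\mathbf u^a}\,d\mu_j.
\]
By (\ref{W2}), the measure $\overline{W_j\mathbf u^a}\mu_j$ annihilates the quotients of $\HH_j$. In the $j$th term we may therefore replace $f$ by $k_j^a/\sqrt{K_j(a)}$, which also equals $1$ at $a$. Now (\ref{id}) and (\ref{W2}) yield
\[
aF(a)=\sum_{j=1}^2\frac1{\sqrt{K_j(a)}}\Big(\int\frac z{z-a}\,k_j^a\,\overline{W_j\mathbf u^a}\,d\mu_j+\langle\Lambda_jk_j^a,u_j^a\rangle_j\Big).
\]
By (\ref{W3}), the integral has modulus at most $\sqrt{K_j(a)}\,T^j_{w_j}(a)$. By Lemma \ref{leak} and (\ref{u}), the inner product differs from $t_j\langle k_j^a,u_j^a\rangle_j$ by at most $\sqrt{K_j(a)}\,T^j_{e_j}(a)$. Moreover $\langle k_j^a,u_j^a\rangle_j\ge0$, again by (\ref{u}). Hence
\[
-\re\big(aF(a)\big)\le\sum_{j=1}^2\big(T^j_{w_j}(a)+T^j_{e_j}(a)\big).
\]
By (\ref{stokes}), $m(D_R)$ is at most the average of the right side over $\Omega_R$. By Lemma \ref{T}, this average tends to zero along a sequence $R\to\infty$. Therefore $m=0$.

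\smallskip\noindent\emph{Step 7: the kernels are proportional.} By (\ref{m}), (\ref{u}) and continuity, $\mathbf u^a=0$ for every $a\in\supp\nu$. Thus $K_2^a=c(a)K_1^a$ for such $a$, with $c(a)>0$. Hermitian symmetry shows that $K_1(a,b)=0$ whenever $a,b\in\supp\nu$ and $c(a)\ne c(b)$.

Suppose that such $a$ and $b$ exist, and let $\Sigma=\{z\in\supp\nu:c(z)=c(b)\}$. Then $K_1^a$ vanishes on $\Sigma$, while $K_1^b$ vanishes on $\supp\nu\setminus\Sigma$. Divide out the zero of $K_1^a$ at $b$ completely. We obtain a quotient $q$ that vanishes on $\Sigma\setminus\{b\}$ and has $q(b)\ne0$. By (\ref{quot}),
\[
q(b)=\int q\,\overline{K_1^b}\,d\mu_1=q(b)\,\nu(\{b\}),
\]
which contradicts (\ref{temp}).

So $c$ is constant. For every $z\in\C$, the function $K_2^z-cK_1^z$ vanishes on $\supp\nu$, and it is zero by Step 3. Hence $K_2=cK_1$, and the two limit spaces differ by a gauge transformation.

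\smallskip\noindent\emph{Step 8: conclusion.} By Appendix \ref{exist}, some sequence of ensembles has intensities tending to $\nu$. Proposition \ref{compact} gives a limit space, whose kernel we call $K^\nu$.

Now take any sequence of ensembles with $\nu_n\to\nu$. By Proposition \ref{compact} and Step 7, every subsequence has a further subsequence for which (\ref{conv}) holds. In a metric for locally uniform convergence, the distance from $K^\nu$ to the set of gauge transforms of $K_n$ therefore tends to zero. This proves (\ref{conv}).

The determinants in (\ref{Rk}) are gauge invariant and lie in $[0,1]$, so the correlation measures converge vaguely. Let $0\le\phi\le1$ be continuous with compact support, and expand $\mathbb E\prod_i(1-\phi(z_i))$ in correlation measures. The $k$th term is bounded by $\nu_n(\phi)^k/k!$, so the sum converges. The processes are tight because their intensities are locally bounded. Hence they converge in law to $\mathbb P_\nu$.

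Conversely, suppose that a sequence of ensembles converges in law to $\mathbb P_\nu$. By (\ref{Rk}), the variance of $\sum_i\phi(z_i)$ is at most its mean $\nu_n(\phi)$. Tightness and Chebyshev's inequality show that the means are bounded, and hence so are the second moments. Thus $\nu_n(\phi)\to\nu(\phi)$.
\hfill$\Box$

\appendix

\section{Ensembles with prescribed intensity}\label{exist}

The following is a version of the known existence theorem for balanced metrics \cite{BLY,D}. We give the proof in order to allow atoms.

\begin{proposition}\label{bal}
If a measure $\nu$ on $\C$ has integer mass $N\ge1$ and all its atoms have mass less than $1$, then it is the intensity of an ensemble.
\end{proposition}

\begin{proof}
Let $\xi(z)$ be the unit vector in the direction of $(1,z,\dots,z^{N-1})$. We minimize $I(G)=\int\log\langle G\xi,\xi\rangle\,d\nu$ over positive matrices $G$ of determinant one.

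Consider a sequence of such matrices with $\|G\|\to\infty$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. We may assume that their orthonormal eigenvectors converge to $x_1,\dots,x_N$. The functions $\langle\xi,x_1\rangle,\dots,\langle\xi,x_i\rangle$ have at most $N-i$ common zeros. For small $\varepsilon>0$, the increasing sets $\Sigma_i=\{\max_{j\le i}|\langle\xi,x_j\rangle|>\varepsilon\}$ therefore satisfy $\nu(\Sigma_i)\ge i+\varepsilon$ for $1\le i<N$. Far along the sequence, $\langle G\xi,\xi\rangle\ge\varepsilon^2\lambda_i/4$ on $\Sigma_i$, and $\langle G\xi,\xi\rangle\ge\lambda_N$ everywhere. Hence
\[
I(G)\ge N\log\lambda_N+\sum_{i<N}(i+\varepsilon)\log\frac{\lambda_i}{\lambda_{i+1}}-C=\varepsilon\log\frac{\lambda_1}{\lambda_N}-C\longrightarrow\infty.
\]
So a minimizer $G$ exists.

Let $f_1,\dots,f_N$ be the components of $G^{1/2}(1,z,\dots,z^{N-1})$, and put $\mu=\nu/\sum_i|f_i|^2$. Differentiate $I(G^{1/2}e^{tY}G^{1/2})$ at $t=0$ for traceless Hermitian $Y$. This shows that the matrix $(\int f_i\bar f_j\,d\mu)$ is scalar. Its trace is $N$, so the $f_i$ are orthonormal. Thus $(\mu,N)$ has intensity $\nu$.
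\end{proof}

For a tempered $\nu$, add to $\nu|_{D_n}$ a multiple of arc length on $|z|=n$ that makes the total mass a positive integer. These measures are intensities of ensembles, and they tend vaguely to $\nu$.

\section{Proof of Corollaries \ref{conf} and \ref{rough}}\label{cors}

The ensembles $(e^{-|z|^2}d^2z/\pi,N)$ have kernels $\sum_{j<N}(z\bar w)^j/j!$. For $\nu=d^2z/\pi$ we may therefore take $K^\nu=e^{z\bar w}$, and $\mathbb P_\nu$ is the process with kernel (\ref{Gin}).

For Corollary \ref{conf}, write $\varphi_N=\varphi_N(0)+\varphi_N'(0)\phi_N$. By Koebe's theorems, the image of $\phi_N$ contains $D_{R_N/4}$, and $|\phi_N(z)-z|\le C|z|^2/R_N$ for $|z|\le R_N/2$. So $\phi_N$ and $\phi_N^{-1}$ tend to the identity locally uniformly.

Consider the ensembles in the affine coordinate $(z-\varphi_N(0))/\varphi_N'(0)$. Their intensities pull back under $\phi_N$ to $L_N(z,z)\,d^2z$. Pulling back by $\phi_N$ changes neither vague limits of measures nor limits in law of point processes. The first assertion now follows from Theorem \ref{main}.

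Let $\mathcal K_N$ be the normalized kernel (\ref{Rk}) in the affine coordinate. Up to a factor $c(z)\overline{c(w)}$ with $|c|=1$,
\[
L_N(z,w)=\mathcal K_N(\phi_N(z),\phi_N(w))\sqrt{L_N(z,z)L_N(w,w)}.
\]
By (\ref{conv}), $\mathcal K_N\to\pi\mathbb K$ locally uniformly up to factors of the same form. This proves the second assertion.

For Corollary \ref{rough}, the ensembles exist by Proposition \ref{bal}. By Lebesgue's differentiation theorem, for almost every $r$ the total variation of $\sigma-\rho(r)\,d^2z$ on $D(r,t)$ is $o(t^2)$. If also $\rho(r)>0$, the rescaled intensities tend vaguely to $d^2z/\pi$, and Theorem \ref{main} applies.
\hfill$\Box$

\end{document}
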